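\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\hS}{\widehat S}

\begin{document}

\begin{center}
{\bf The adaptive Uzawa algorithm for nonsymmetric generalized saddle point problems: a short energy proof and a correction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit Theorem 3.1 of [H. Shen, H. Xiang, arXiv:1408.5550] on an inexact Uzawa algorithm with constant parameters $\omega,\delta$ and a variable parameter $\tau_i$. The theorem is false as stated: for $\delta\le1/2$ and $\omega\le\delta/100$, the algorithm diverges from a suitable initial guess on a system with four unknowns. What the original argument addresses is a one-step contraction in a norm that changes with the step. We prove this contraction by a short energy identity, with the same factor and for all parameters that the theorem allows. Under the original assumptions on the matrices and on $\omega$, we then prove linear convergence for every symmetric positive definite Schur complement preconditioner in two cases. In the first, $\delta$ is at most an explicit multiple of $\omega$, and the claimed estimate holds up to a constant factor. In the second, $\delta\le1/2$ is arbitrary and $\tau_i$ is replaced by its running minimum.
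\end{abstract}

\section{Introduction}

Consider the real linear system
\begin{equation}\label{system}
\begin{bmatrix}A&B\\B^T&-D\end{bmatrix}
\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}.
\end{equation}
Here $A$ is $n\times n$ and need not be symmetric, $B$ is $n\times m$, and $D$ is symmetric positive semidefinite. The Schur complement $S=B^TA^{-1}B+D$ is assumed nonsingular. Discrete Oseen equations are the standard example \cite{BGL}.

Bramble, Pasciak and Vassilev \cite{BPV} analyzed the inexact Uzawa method for nonsymmetric $A$ and $D=0$, with constant parameters and scaled preconditioners. For symmetric $A$, Hu and Zou \cite{HZ} used variable parameters to avoid scaling the Schur complement preconditioner. Ito, Xiang and Zou \cite{IXZ} extended that method to $D\ne0$ and also discussed nonsymmetric $A$. Shen and Xiang \cite{SX} combined the iteration of \cite{BPV} with one of the parameters of \cite{HZ}. Their algorithm is the subject of this paper.

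We write $|\cdot|$ for the Euclidean norm and $\|v\|_C^2=\ip{Cv}{v}$, and we abbreviate ``symmetric positive definite'' to spd. As in \cite{SX}, we assume throughout that $A_s=(A+A^T)/2$ and the preconditioners $A_0,\hS$ are spd, and that
\begin{equation}\label{assume}
\ip{Au}{w}\le\alpha\|u\|_{A_s}\|w\|_{A_s}\quad\text{for all }u,w,
\qquad A_0\le A_s\le\kappa_0A_0 .
\end{equation}
In particular $\alpha,\kappa_0\ge1$. The matrix $M=B^TA_0^{-1}B+D$ is spd, since a null vector of $M$ would be a null vector of $S$.

\begin{algo}[Shen--Xiang \cite{SX}]\label{alg}
Fix $\omega,\delta>0$ and an initial guess $(x_0,y_0)$. For $i\ge0$ compute
\begin{align*}
x_{i+1}&=x_i+\omega A_0^{-1}(f-Ax_i-By_i),& g_i&=B^Tx_{i+1}-Dy_i-g,\\
y_{i+1}&=y_i+\delta\tau_i\hS^{-1}g_i,&
\tau_i&=\frac{\ip{g_i}{\hS^{-1}g_i}}{\ip{M\hS^{-1}g_i}{\hS^{-1}g_i}},
\end{align*}
with $\tau_i=1$ if $g_i=0$.
\end{algo}

Let $\lambda_1\le\lambda_2$ be the extreme eigenvalues of $\hS^{-1}M$, so that $1/\lambda_2\le\tau_i\le1/\lambda_1$ when $g_i\neq0$. Put $\kappa_3=\lambda_2/\lambda_1$ and $\beta_3=(\kappa_3-1)/(\kappa_3+1)$. The errors $e_i=(e_i^x,e_i^y)=(x-x_i,y-y_i)$ are measured in \cite{SX} by
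\[
\E_G(e)=\omega^{-1}\|e^x\|_{A_0-\omega A_s}^2+\|e^y\|_G^2 .
\]
At step $i$ one takes for $G$ an spd matrix $G_i$ with
\begin{equation}\label{Gi}
G_i^{-1}g_i=\delta\tau_i\hS^{-1}g_i,\qquad
\Delta G_i\le H\le\delta(1+\beta_3)G_i,
\end{equation}
where $H=B^TA_s^{-1}B+D$ and $\Delta=\delta(1-\beta_3)/\kappa_0$. For $0<t\le1/2$ let
\[
\rho(t)=\frac{\omega/2-\omega t+\sqrt{(\omega/2-\omega t)^2+4(1-\omega/2)}}{2},
\qquad\bar\rho=\rho(\Delta).
\]
Theorem 3.1 of \cite{SX} asserts that Algorithm \ref{alg} converges when
\begin{equation}\label{SXrange}
\delta<\frac12,\qquad
\omega<\min\Big\{\frac1{3\alpha^2\kappa_0^2},\
\frac{1+\kappa_0(1-\delta(1+\beta_3))}{(\alpha^2\kappa_0+1)\kappa_0}\Big\},
\end{equation}
and that, if also $\delta<1/(4\alpha^2\kappa_0^2)$, then
\begin{equation}\label{claim}
\E_{G_i}(e_i)\le\bar\rho^{\,2i}\,\E_{G_0}(e_0)\qquad(i\ge1).
\end{equation}

\emph{Both assertions are false, so the theorem cannot be proved as stated.} The argument in \cite{SX} follows \cite{BPV} and bounds the two ends of the spectrum of a generalized eigenvalue problem. Its target is the one-step estimate
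\begin{equation}\label{onestep}
\E_{G_i}(e_{i+1})\le\bar\rho^{\,2}\,\E_{G_i}(e_i).
\end{equation}
An induction leading to \eqref{claim} would need $G_{i+1}$ on the left. The distinction does not arise in \cite{BPV}, where the matrix is fixed.

Our results are as follows. Put $\gamma=1/(\alpha^2\kappa_0)$. The first three hold in the range
\begin{equation}\label{range}
0<\omega\le\gamma/3,\qquad0<\delta\le1/2,
\end{equation}
which contains \eqref{SXrange}.
\begin{enumerate}
\item Estimate \eqref{onestep} holds, with the same $\bar\rho$ (Theorem \ref{thm:step}). One energy identity replaces the eigenvalue analysis.
\item If also $\delta\le\gamma\omega/10$, then Algorithm \ref{alg} converges, and \eqref{claim} holds up to a constant factor (Theorem \ref{thm:conv}). This condition does not involve $\hS$.
\item If $\tau_i$ is replaced by its running minimum, the iteration converges in all of \eqref{range}, with factor $\rho(\delta/\kappa_3)$ (Theorem \ref{thm:min}).
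\item If $\delta\le1/2$ and $\omega\le\delta/100$, then Algorithm \ref{alg} diverges for some system with $\alpha=\kappa_0=1$ and some initial guess (Theorem \ref{thm:div}).
\end{enumerate}

Several ingredients are borrowed. Cancelling the coupling terms in an energy is classical for the Arrow--Hurwicz method; see \cite{Temam}, and \cite{Badea} for recent rates with constant parameters. The norm $\E_G$, the form of $\rho$, and a version of Lemma \ref{lem:A} come from \cite{BPV}. The matrices $G_i$ go back to \cite{BWY,HZ}. Theorem \ref{thm:conv} uses the invariant cone technique of dynamical systems. The counterexample combines parametric resonance with the anti-integrable limit of \cite{AA}. The only result quoted without proof is the Poincar\'e--Miranda theorem, which is needed only for the counterexample.

Section 2 treats one step of the algorithm, and Section 3 the full iteration. Section 4 constructs the divergent examples. The following table collects the notation.

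\begin{center}
\begin{tabular}{l}\hline
$M=B^TA_0^{-1}B+D$,\quad $H=B^TA_s^{-1}B+D$,\quad $M/\kappa_0\le H\le M$\\
$\lambda_1\hS\le M\le\lambda_2\hS$,\quad $\kappa_3=\lambda_2/\lambda_1$,\quad $\beta_3=(\kappa_3-1)/(\kappa_3+1)$\\
$\gamma=1/(\alpha^2\kappa_0)$,\quad $\theta=1-\omega/2$,\quad $\Delta=\delta(1-\beta_3)/\kappa_0$,\quad $\bar\rho=\rho(\Delta)$\\\hline
\end{tabular}
\end{center}

\section{Analysis of one step of the adaptive Uzawa algorithm}

The substitution $x\mapsto A_0^{1/2}x$ replaces $A$, $B$, $f$ by $A_0^{-1/2}AA_0^{-1/2}$, $A_0^{-1/2}B$, $A_0^{-1/2}f$. It preserves $y_i$, $g_i$, $\tau_i$, $M$, $H$, $\alpha$, $\kappa_0$ and the values $\E_G(e_i)$. We therefore take $A_0=I$ in all proofs, and put $Q=I-\omega A$.

The first lemma only shows that \eqref{Gi} can be satisfied. No convergence proof below depends on it.

\begin{lemma}\label{lem:G}
For each $i$ there is an spd matrix $G_i$ satisfying \eqref{Gi}.
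\end{lemma}

\begin{proof}
Let $K=M^{1/2}\hS^{-1}M^{1/2}$ and $w=M^{-1/2}g_i$. The number $\tau_i$ minimizes $|\tau Kw-w|$ over $\tau$, and the choice $\tau=2/(\lambda_1+\lambda_2)$ gives at most $\beta_3|w|$. Vectors of equal length are related by a symmetric orthogonal matrix. Hence $\tau_iKw-w=bUw$ for such a matrix $U$ and some $b\in[0,\beta_3]$. Define $G_i^{-1}=\delta M^{-1/2}(I+bU)M^{-1/2}$. Then $G_i^{-1}g_i=\delta\tau_i\hS^{-1}g_i$ and $\delta(1-\beta_3)G_i\le M\le\delta(1+\beta_3)G_i$. Now use $M/\kappa_0\le H\le M$.
\end{proof}

\begin{lemma}\label{lem:A}
Let $A_0=I$ and $0<\omega\le\gamma/3$. Then, for all $u$,
\[
\gamma|Au|^2\le\ip{Au}{u},\qquad
|Qu|^2\le|u|^2-\tfrac32\omega\|u\|_{A_s}^2\le\theta\|u\|_{I-\omega A_s}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{assume}, $|Au|^2\le\alpha\|u\|_{A_s}\sqrt{\kappa_0}\,|Au|$, which is the first inequality. Inserting it in $|Qu|^2=|u|^2-2\omega\|u\|_{A_s}^2+\omega^2|Au|^2$ gives the second. The third follows from $I\le A_s$.
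\end{proof}

\begin{theorem}\label{thm:step}
Assume \eqref{assume} and \eqref{range}. Compute $x_{i+1}$ and $g_i$ as in Algorithm \ref{alg}, and let $y_{i+1}=y_i+G^{-1}g_i$ with $G$ spd. Suppose that $tG\le M$ for some $0<t\le1/2$, and that
\begin{equation}\label{short}
\|y_{i+1}-y_i\|_M^2\le\delta\ip{g_i}{y_{i+1}-y_i}.
\end{equation}
Then $\rho(t)<1$ and $\E_G(e_{i+1})\le\rho(t)^2\E_G(e_i)$.

In particular, Algorithm \ref{alg} satisfies \eqref{onestep} for every $G_i$ with the properties \eqref{Gi}.
\end{theorem}

\begin{proof}
Write $e_i=(u,v)$ and $e_{i+1}=(u^+,v+d)$, and put $z=Qu$ and $h=-g_i$. Then
\[
z=u^++\omega Bv,\qquad Gd=h=B^Tu^+-Dv .
\]
The Cauchy--Schwarz inequality gives $\ip hd\le(|u^+|^2+\|v\|_D^2)^{1/2}\|d\|_M$. Together with \eqref{short}, this yields
\begin{equation}\label{hd}
\ip hd\le\delta\big(|u^+|^2+\|v\|_D^2\big).
\end{equation}
The expansions of $\|v+d\|_G^2$ and of $\omega^{-1}|z|^2$ both contain the term $2\ip{u^+}{Bv}$. Subtracting them gives the energy identity
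\[
\omega^{-1}|u^+|^2+\|v+d\|_G^2
=\omega^{-1}|z|^2+\|v\|_G^2-\omega|Bv|^2-2\|v\|_D^2+\ip hd .
\]
Since $A_s\ge I$, the left side is at least $\E_G(e_{i+1})+|u^+|^2$. By \eqref{hd} and $\delta\le1/2$,
\begin{equation}\label{energy}
\E_G(e_{i+1})\le\omega^{-1}|z|^2-\tfrac12|u^+|^2+\|v\|_G^2-\omega|Bv|^2-\|v\|_D^2 .
\end{equation}
With Lemma \ref{lem:A}, this already gives $\E_G(e_{i+1})\le(1-\omega t)\E_G(e_i)$.

To reach the exact factor $\rho=\rho(t)$, put $c=1/2-t$. By definition $\rho^2=\omega c\rho+\theta$, that is, $(1-\rho)(\rho+\theta)=\omega\rho t$. Thus $\rho<1$, and
\begin{equation}\label{sigma}
\sigma:=\frac{\omega\rho(1+\rho)}{\rho+\theta}
\quad\text{satisfies}\quad
\sigma t=1-\rho^2,\quad\sigma\le\frac\omega\theta<1 .
\end{equation}
Since $\omega Bv=z-u^+$, the Cauchy--Schwarz inequality gives
\[
0\le\frac{|z|^2}\theta+\frac{|u^+|^2}\rho-\frac{\omega^2|Bv|^2}{\rho+\theta}.
\]
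Add $c\rho$ times this to \eqref{energy}. As $0\le c\le1/2$ and $\sigma<1$, we obtain
\[
\E_G(e_{i+1})\le\frac{\rho^2}{\omega\theta}|z|^2+\|v\|_G^2-\sigma\|v\|_M^2
\le\rho^2\E_G(e_i).
\]
The last step uses Lemma \ref{lem:A} and $\sigma M\ge(1-\rho^2)G$.

For Algorithm \ref{alg}, the definition of $\tau_i$ makes \eqref{short} an equality, and $\Delta G_i\le H\le M$. So we may take $G=G_i$ and $t=\Delta$.
\end{proof}

\begin{remark}
1. If $G_{i+1}\le G_i$ for all $i$, then \eqref{onestep} gives \eqref{claim} exactly as stated.

2. For a fixed $G$ with $tG\le M\le G/2$, condition \eqref{short} holds with $\delta=1/2$. The theorem then gives $\E_G(e_i)\le\rho(t)^{2i}\E_G(e_0)$. This is an estimate of the kind proved in \cite{BPV} for constant parameters, here with $D\ne0$ allowed.

3. The error recursion in \cite{SX} has $\omega D$ where the algorithm produces $D$. The proof above uses the recursion of the algorithm.
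\end{remark}

\section{Analysis of the full iteration}

We give two ways to deal with the change of norm. The first keeps the algorithm and restricts $\delta/\omega$.

\begin{theorem}\label{thm:conv}
Assume \eqref{assume}, $0<\omega\le\gamma/3$ and $0<\delta\le\gamma\omega/10$. Put $W_i=\|Ae_i^x+Be_i^y\|_{A_0^{-1}}+\|e_i^y\|_M$. For every spd $\hS$ and every initial guess, Algorithm \ref{alg} satisfies
\[
W_i\le7\gamma^{-1}\sqrt{\kappa_3}\;q^iW_0,\qquad
q=(1-\gamma\delta/\kappa_3)^{1/2}\le\bar\rho .
\]
Consequently $\E_{G_i}(e_i)\le C\bar\rho^{\,2i}\E_{G_0}(e_0)$, where $C$ is independent of $i$ and of the initial guess.
\end{theorem}

\begin{proof}
Keep the notation $u,v,u^+,d,h$. Put $r=Au+Bv$, $R=|r|$ and $Y=\|v\|_M$. A superscript $+$ denotes the next step. Then
\[
r^+=Qr+Bd,\qquad u^+=A^{-1}(Qr-Bv).
\]
From $A_s\ge I$ we have $|A^{-1}w|\le|w|$. Lemma \ref{lem:A} gives $|Qr|\le(1-\frac34\omega)R$ and $\ip{A^{-1}w}{w}\ge\gamma|w|^2$. In particular $|u^+|\le R+|Bv|$. Using \eqref{short}, \eqref{hd} and $h=B^Tu^+-Dv$, we find
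\begin{gather}
\ip hd\le\delta(R+Y)^2,\qquad\ip hv\le RY-\gamma Y^2,\label{b1}\\
R^+\le(1-\tfrac34\omega)R+\delta(R+Y),\qquad|Y^+-Y|\le\delta(R+Y).\label{b2}
\end{gather}
Note also that $q\ge1-\delta\ge1-\omega/4$ and $\delta\le\gamma/30$.

\emph{Case 1: $R>\gamma Y/4$.} Then $R+Y\le5R/\gamma$, and \eqref{b2} gives $R^+\le(1-\omega/4)R\le qR$.

\emph{Case 2: $R\le\gamma Y/4$.} Then $R+Y\le5Y/4$, and \eqref{b2} gives
\[
R^+-\tfrac14\gamma Y^+\le\big(-\tfrac3{16}\gamma\omega+\tfrac{25}{16}\delta\big)Y\le0 .
\]
So Case 2, once reached, holds at every later step. Since $\hS d=\delta\tau_ih$, we get from \eqref{b1}
\[
\|v+d\|_{\hS}^2-\|v\|_{\hS}^2=\delta\tau_i\big(2\ip hv+\ip hd\big)\le-\gamma\delta\tau_iY^2 .
\]
If $h=0$, this forces $v=d=0$. Otherwise $\tau_iY^2\ge\|v\|_{\hS}^2/\kappa_3$. Either way $\|v+d\|_{\hS}\le q\|v\|_{\hS}$.

Let $j\le\infty$ be the first index in Case 2. For $i<j$, Case 1 gives $W_i\le5\gamma^{-1}q^iW_0$. If $1\le j<\infty$, then
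\[
Y_j\le(1+\delta)W_{j-1}\le\tfrac{31}{29}\cdot5\gamma^{-1}q^jW_0,
\]
and the final bound also holds for $j=0$. For $i\ge j$, Case 2 gives $W_i\le\frac54Y_i\le\frac54\sqrt{\kappa_3}\,q^{i-j}Y_j$. This proves the bound on $W_i$.

By \eqref{sigma}, $\omega/\theta\le2\gamma/5$ and $\Delta\le2\delta/\kappa_3$, we have $1-\bar\rho^{\,2}\le\gamma\delta/\kappa_3$. Hence $q\le\bar\rho$. Finally, $W_i$ is a fixed norm of $e_i$, and by \eqref{Gi} the norms $\E_{G_i}^{1/2}$ are equivalent to it uniformly in $i$.
\end{proof}

The second way keeps the whole range \eqref{range} and adds one scalar comparison per step.

\begin{algo}\label{alg:min}
Run Algorithm \ref{alg}, but update $y_{i+1}=y_i+\delta\hat\tau_i\hS^{-1}g_i$ with
\[
\hat\tau_i=\min\{\tau_j:\ j\le i,\ g_j\ne0\}.
\]
\end{algo}

While this set is empty, $y_i$ does not move. For the analysis we then put $\hat\tau_i=1/\lambda_1$.

\begin{theorem}\label{thm:min}
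Assume \eqref{assume} and \eqref{range}, and put $\widehat G_i=\hS/(\delta\hat\tau_i)$. For every spd $\hS$ and every initial guess, Algorithm \ref{alg:min} converges, and
\[
\E_{\widehat G_i}(e_i)\le\kappa_3\,\rho(\delta/\kappa_3)^{2i}\,\E_{\widehat G_0}(e_0).
\]
\end{theorem}

\begin{proof}
We have $1/\lambda_2\le\hat\tau_i\le1/\lambda_1$, so $(\delta/\kappa_3)\widehat G_i\le M$. Condition \eqref{short} holds because $\hat\tau_i\le\tau_i$ whenever $g_i\ne0$. Moreover
\[
\hat\tau_i\E_{\widehat G_i}(e)=\hat\tau_i\omega^{-1}\|e^x\|_{A_0-\omega A_s}^2+\delta^{-1}\|e^y\|_{\hS}^2
\]
is nonincreasing in $i$ for fixed $e$. By Theorem \ref{thm:step}, the number $\hat\tau_i\E_{\widehat G_i}(e_i)$ therefore shrinks by the factor $\rho(\delta/\kappa_3)^2$ at each step. Since $\hat\tau_0/\hat\tau_i\le\kappa_3$, the estimate follows. It implies convergence because $\widehat G_i\ge\lambda_1\hS/\delta$.
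\end{proof}

\begin{remark}
The function $\rho$ is decreasing. We always have $\delta/\kappa_3\ge\Delta/2$, and $\delta/\kappa_3\ge\Delta$ when $\kappa_0\ge2$. So the factor in Theorem \ref{thm:min} is at most $\rho(\Delta/2)$, and at most $\bar\rho$ when $\kappa_0\ge2$.
\end{remark}

\section{Divergent examples}

Take $n=m=2$ and
\begin{equation}\label{example}
A=A_0=\hS=I,\qquad B=\operatorname{diag}(1,\sqrt\kappa),\qquad D=0,\qquad f=g=0 .
\end{equation}
Then $\alpha=\kappa_0=1$ and $M=S=\operatorname{diag}(1,\kappa)$. The matrix $B$ is invertible, so the LBB condition of \cite{SX} holds. The unique solution is zero.

\begin{theorem}\label{thm:div}
Let $0<\delta\le1/2$ and $0<\omega\le\delta/100$. For every sufficiently large $\kappa$, there is an initial guess for which Algorithm \ref{alg}, applied to \eqref{example}, satisfies $\limsup_{i\to\infty}|x_i|^{1/i}>1$.
\end{theorem}

The parameters $\delta=1/5$, $\omega=1/500$ satisfy \eqref{SXrange} and $\delta<1/(4\alpha^2\kappa_0^2)$. So Theorem \ref{thm:div} refutes convergence. It also refutes \eqref{claim} for every choice of the $G_i$, since \eqref{claim} would keep $x_i$ bounded.

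The construction has two parts. First we show that the first component of $g_i$ grows if $\tau_i$ switches suitably between about $1$ and about $0$. Then we choose the second component so that the algorithm itself produces these values of $\tau_i$.

For a prescribed sequence $(\tau_i)$, the first components $a_i$ of $g_i$ and $\eta_i$ of $y_i$ obey
\begin{equation}\label{low}
\eta_{i+1}=\eta_i+\delta\tau_ia_i,\qquad a_{i+1}=a_i-\omega(a_i+\eta_{i+1}).
\end{equation}

\begin{lemma}\label{lem:switch}
For $\delta,\omega$ as in Theorem \ref{thm:div}, there are integers $0<N<p$ and constants $\nu,L>0$ with the following property. Let $(\tau_i)_{i\in\mathbb Z}$ be $p$-periodic, with $|\tau_i-1|\le\nu$ for $0\le i<N$ and $|\tau_i|\le\nu$ for $N\le i<p$. Then \eqref{low} has a solution, depending continuously on $(\tau_0,\dots,\tau_{p-1})$, such that for some $\mu<-1$ and all $i$,
\[
a_{i+p}=\mu a_i,\qquad a_i\ne0,\qquad|a_{i\pm1}|\le L|a_i| .
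\]
\end{lemma}

\begin{proof}
Let $F_\tau$ be the matrix of one step of \eqref{low}, acting on $(a,\eta)$. Its determinant is $1-\omega\ne0$, and
\begin{equation}\label{F0}
F_0^k(a,\eta)=\big(-\eta+(1-\omega)^k(a+\eta),\ \eta\big).
\end{equation}
Take $N=\lceil3/\delta\rceil$, so that $3\le N\delta\le7/2$. Start from $w=(-1,1)$ and apply $F_1$ a total of $N$ times. We claim that $|a_i+1|\le1/6$ for $0\le i\le N$. Suppose this holds up to some $i<N$. For $j\le i$ we then have $-37/12\le\eta_{j+1}\le1$, and so $|a_j+\eta_{j+1}|\le17/4$. Hence $|a_{i+1}+1|\le\frac{17}4N\omega<1/6$, which proves the claim. Thus $(a^*,\eta^*)=F_1^Nw$ satisfies $a^*<0$ and $\eta^*\le1-\frac56N\delta\le-3/2$.

By \eqref{F0}, as $p\to\infty$ the matrix $\Pi_p=F_0^{p-N}F_1^N$ tends to a matrix of rank one that maps $w$ to $\eta^*w$. For large $p$, therefore, $\Pi_p$ has a simple real eigenvalue $\mu<-1$ with an eigenvector $w_p\to w$. Consider the solution starting from $w_p$, with $N$ steps $F_1$ followed by $p-N$ steps $F_0$.

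For large $p$, the numbers $a_0,\dots,a_N$ are negative. By \eqref{F0}, $a_{N+k}$ can vanish only if $\eta_N/(a_N+\eta_N)=(1-\omega)^k$. As $p\to\infty$, this ratio tends to $\ell=\eta^*/(a^*+\eta^*)>0$.

The ratio never equals $\ell$. If it did, $w_p$ would be parallel to $w$, because $F_1^N$ is invertible. But $w$ is not an eigenvector of $\Pi_p$: its components sum to $0$, while those of $\Pi_pw$ sum to $(1-\omega)^{p-N}(a^*+\eta^*)\ne0$. The powers of $1-\omega$ accumulate only at $0$. So for large $p$ the ratio is not one of them, and no $a_i$ vanishes.

Fix such a $p$. A simple real eigenvalue and its normalized eigenvector depend continuously on the matrix. Hence $\mu<-1$ and $a_0\cdots a_{p-1}\ne0$ persist on a compact neighbourhood of the chosen sequence of ones and zeros. Extend the solution by $(a_{i+p},\eta_{i+p})=\mu(a_i,\eta_i)$. Compactness gives $L$.
\end{proof}

We use the Poincar\'e--Miranda theorem \cite{Kulpa} in the following form. Let $\Phi$ be a continuous map from a box $\prod_{i=0}^{p-1}[l_i,r_i]$ to $\mathbb R^p$. Suppose that, for each $i$, $\Phi_i\le0$ on one of the faces $s_i=l_i$, $s_i=r_i$, and $\Phi_i\ge0$ on the other. Then $\Phi$ has a zero in the box.

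\begin{proof}[Proof of Theorem \ref{thm:div}]
It suffices to find an exponentially growing sequence of nonzero vectors $g_i=(a_i,b_i)$, $i\in\mathbb Z$, with
\begin{equation}\label{second}
g_{i+1}-(2-\omega)g_i+(1-\omega)g_{i-1}=-\omega\delta\tau_iMg_i,
\qquad\tau_i=\frac{a_i^2+b_i^2}{a_i^2+\kappa b_i^2}.
\end{equation}
Indeed, substitution shows that
\[
x_i=B^{-1}g_{i-1},\qquad y_i=-\omega^{-1}M^{-1}\big(g_i-(1-\omega)g_{i-1}\big)
\]
are then the iterates of Algorithm \ref{alg} from $(x_0,y_0)$.

We seek $b_i=(-1)^is_i|a_i|$ with a $p$-periodic sequence $(s_i)$ in the box
\[
0\le s_i\le\kappa^{-3/4}\quad(0\le i<N),\qquad
\kappa^{-1/4}\le s_i\le1\quad(N\le i<p).
\]
Then $\tau_i=(1+s_i^2)/(1+\kappa s_i^2)$. As $\kappa\to\infty$, this tends to $1$ in the first range and to $0$ in the second, uniformly on the box. For large $\kappa$, Lemma \ref{lem:switch} therefore supplies a sequence $(a_i)$ that depends continuously on $s$. Eliminating $\eta$ from \eqref{low} shows that it solves the first component of \eqref{second}.

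The second component of \eqref{second} is equivalent to $\Phi_i(s)=0$, where
\[
\Phi_i(s)=(\omega\delta\kappa\tau_i-2+\omega)s_i
-\frac{s_{i+1}|a_{i+1}|+(1-\omega)s_{i-1}|a_{i-1}|}{|a_i|}.
\]
These functions are $p$-periodic in $i$, so there are $p$ equations. The last fraction lies in $[0,2L]$, and $L$ does not depend on $\kappa$. On the faces of the box we have:
\begin{itemize}
\item If $s_i=0$, then $\Phi_i\le0$.
\item If $s_i=1$, then $\kappa\tau_i<2$, so $\Phi_i\le2\omega\delta-2+\omega<0$.
\item If $s_i=\kappa^{-3/4}$ or $s_i=\kappa^{-1/4}$, then
\[
\kappa\tau_is_i\ge\frac{\kappa s_i}{1+\kappa s_i^2}\ge\tfrac12\kappa^{1/4}.
\]
So $\Phi_i\ge\frac12\omega\delta\kappa^{1/4}-2-2L>0$ for large $\kappa$.
\end{itemize}
By the Poincar\'e--Miranda theorem, $\Phi$ has a zero. For the resulting iterates, the first component of $x_{kp+1}$ is $\mu^ka_0$, where $|\mu|>1$ and $a_0\ne0$.
\end{proof}

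\begin{remark}
1. The symmetry of $A$ in \eqref{example} is not essential. Add to $A$ the diagonal block $\left[\begin{smallmatrix}1&1/4\\-1/4&1\end{smallmatrix}\right]$, add two zero rows to $B$, keep $A_0=I$, and start the new unknowns at zero. The divergent iterates are unchanged. Now $\alpha^2=17/16$, and $\delta=1/5$, $\omega=1/500$ still satisfy all hypotheses of \cite[Theorem 3.1]{SX}.

2. The example uses a large $\kappa_3$ and a special initial guess. It makes no claim about typical runs. Nor does it concern the algorithms of \cite{HZ,IXZ}, which choose their parameters differently.
\end{remark}

\section{Conclusion}

One energy identity proves the one-step estimate of Shen and Xiang, with their factor and on a parameter range containing theirs. The global statements in their Theorem 3.1 are false, because the norm changes from step to step. Under \eqref{assume} and \eqref{range}, the unmodified algorithm converges for every spd $\hS$ if $\delta\le\omega/(10\alpha^2\kappa_0)$, and the version with a running minimum converges without this extra condition. For the unmodified algorithm some bound on $\delta/\omega$ is necessary, since divergence can occur once $\delta/\omega\ge100$. We have not determined the sharp threshold.

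\end{document}
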